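# The Price of Effectiveness in Hypervolume-Based Archiving

Claude

*Autonomous unpublished manuscript*

***Abstract*— An archiving algorithm selects the next $\mu$ individuals of a multi-objective evolutionary algorithm from the current population and $\lambda$ offspring, and has no other memory. Bringmann and Friedrich asked for such an algorithm that is both *effective* (it reaches the maximum hypervolume under best-case offspring) and *competitive* (it stays close to the best $\mu$ points seen under worst-case offspring). They also suggested a smoothed analysis of the standard selection rule. We treat both problems for every fixed number $d\ge2$ of objectives.**

**No effective deterministic archiving algorithm is better than $\mu$-competitive. Our main theorem determines the whole trade-off. For $0<\varepsilon\le1$, the best competitive ratio of a deterministic archiving algorithm that can always get within a factor $1+\varepsilon$ of the optimum is $\Theta(\min\{\mu,\varepsilon^{-d/(d+1)}\})$. The lower bound holds for every $\lambda$ and any running time. The upper bound is attained with $\lambda=\mu$, by shrinking the offspring slightly before a standard selection step.**

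**The same exponent governs the unmodified greedy $(\mu+1)$-rule. Let an adaptive adversary choose the offspring, and add Laplace noise of scale $\sigma\le1/2$ to the logarithm of each objective value. Then the smoothed competitive ratio is $O(\min\{\mu,\sigma^{-d/(d+1)}\})$ for any number of generations. This is tight whenever $\mu\le\exp(\sigma^{-1/2})$.**

***Index Terms*—Multiobjective optimization, Archiving, Hypervolume indicator, Competitive analysis, Smoothed analysis.**

## I. Introduction

A multi-objective optimizer with a bounded population has to discard points that are not dominated. One asks two things of the rule that makes this choice. It should accept enough improvements to converge to a good set, and it should not throw away much of what the search has already found.

Bringmann and Friedrich [4] studied both demands for the hypervolume indicator, building on Zitzler et al. [14] and López-Ibáñez et al. [11]:

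- An archiving algorithm is *$\alpha$-approximate* if, from every population, some offspring sequence leads it to within a factor $\alpha$ of the maximum hypervolume. For $\alpha=1$ it is *effective*.
- It is *$c$-competitive* if every offspring sequence leaves it within a factor $c$ of the best $\mu$ points seen.

They showed that locally optimal $(\mu+\mu)$-selection is effective but only $\mu$-competitive, and that a rule which rejects small improvements is $(4+2/\mu)$-competitive. Their conclusion asks for an efficient algorithm with both virtues. It also raises the possibility that locally optimal selection does better in an average-case or smoothed model.

Other work treats the two measures separately. Approximation ratios were studied by Ulrich and Thiele [13]. Competitive archiving is a special case of online submodular maximization with preemption. There Buchbinder et al. [5] give the ratio 4, and Chan et al. [6] give a ratio tending to $3.146\ldots$ by remembering all points ever accepted. Li et al. [10] survey the theory of archiving. We know of no earlier result showing that a good approximation ratio forces a bad competitive ratio, and of no smoothed analysis of archiving.

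Throughout, the reference point is fixed, $d\ge2$ is a constant, and asymptotic notation hides factors that depend only on $d$.

### A. Results on the trade-off

A short simulation shows that an effective algorithm is at best $\mu$-competitive (cf. Theorem V.1). The substantial question is how much can be gained by tolerating an error $\varepsilon$.

**Theorem I.1.** *Let $\mu\ge1$ and $0<\varepsilon\le1$. Every deterministic $(1+\varepsilon)$-approximate $(\mu+\lambda)$-archiving algorithm, for any $\lambda$, has competitive ratio*
$$\Omega\big(\min\{\mu,\ \varepsilon^{-d/(d+1)}\}\big).$$
*For $\lambda=\mu$ there is a non-decreasing $(1+\varepsilon)$-approximate algorithm whose competitive ratio is of this order.*

For two objectives and large $\mu$, the price of converging to within $1+\varepsilon$ is thus $\Theta(\varepsilon^{-2/3})$. No family of algorithms with bounded competitive ratio has an approximation ratio that tends to 1 as $\mu\to\infty$. This includes algorithms that sometimes decrease the hypervolume or use part of the population as scratch space.

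The upper bound comes from a simple *handicap*: divide the offspring by $(1+\varepsilon)^{1/d}$, select as usual, and restore the survivors. The idea is close in spirit to the $\varepsilon$-dominance of Laumanns et al. [9]. Applied to locally optimal selection with any $\lambda$, it gives competitive ratio $O(\varepsilon^{-d/(d+1)})$. Its approximation ratio is within a factor $1+\varepsilon$ of that of the best non-decreasing $(\mu+\lambda)$-algorithm (cf. Theorems IV.1 and IV.2). For fixed $d$ and $\varepsilon$, the same trade-off is achievable in polynomial time (cf. Corollary IV.3).

The lower bound starts from the idea in [4, Thm. VI.3] of dragging a point along the front. Two new ingredients are needed. We move a whole lattice of points, passing volume between distant points through the limit on the population size. We also spread the rewards over the lattice so that an algorithm with slack $\varepsilon$ cannot stop it by holding on to a few points.

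### B. Results on smoothed competitiveness

The greedy $(\mu+1)$-rule deletes a point of least contribution. It is the rule of SMS-EMOA [2] with a fixed reference point. Since real offspring depend on the current population, we let the adversary be adaptive, as in [7], and perturb its choices in the manner of smoothed analysis [1, 12].

**Theorem I.2.** *Let $0<\sigma\le1/2$. Under multiplicative Laplace noise of scale $\sigma$ (cf. Definition VI.1), every greedy $(\mu+1)$-archiving algorithm has smoothed competitive ratio*
$$O\big(\min\{\mu,\ \sigma^{-d/(d+1)}\}\big).$$
*If $\mu\le\exp(\sigma^{-1/2})$, this bound is tight up to a constant factor.*

Any fixed amount of such noise therefore makes the ratio independent of the population size and of the length of the run.

Section II fixes notation, and Section III develops the tools shared by both theorems. Sections IV and V prove the two halves of Theorem I.1. Section VI proves Theorem I.2.

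## II. Preliminaries

### A. Hypervolume indicator

All objectives are maximized and the reference point is the origin. For a finite $P\subset\mathbb R_+^d$ let $U(P)$ be the set of all $u\in\mathbb R_+^d$ with $u\le p$ for some $p\in P$, and let $\mathrm{HYP}(P)=\mathrm{VOL}(U(P))$. A *$\mu$-population* is a set of at most $\mu$ points. We write $\mathrm{maxHYP}_\mu(Y)$ for the largest hypervolume of a $\mu$-population in $Y$.

The *contribution* of $p\in P$ is $\mathrm{HYP}(P)-\mathrm{HYP}(P-p)$. The hypervolume is monotone and submodular, and the contributions sum to at most $\mathrm{HYP}(P)$ [4, Sec. III].

We write $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. The phrase "within $t$ of $x$" refers to the maximum norm.

### B. Archiving algorithms

As in [4], a *$(\mu+\lambda)$-archiving algorithm* $\mathcal A$ maps a $\mu$-population $P$ and a $\lambda$-population $Q$ to a $\mu$-population $\mathcal A(P,Q)\subseteq P\cup Q$. It is *non-decreasing* if always $\mathrm{HYP}(\mathcal A(P,Q))\ge\mathrm{HYP}(P)$. It is *locally optimal* if always $\mathrm{HYP}(\mathcal A(P,Q))=\mathrm{maxHYP}_\mu(P\cup Q)$. Greedy $(\mu+1)$-algorithms are locally optimal.

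A *run* starts from $P^0$ and sets $P^t=\mathcal A(P^{t-1},Q^t)$ for $t=1,\dots,N$. Its observed set is $\mathrm{Obs}=P^0\cup Q^1\cup\dots\cup Q^N$.

**Definition II.1.** *$\mathcal A$ is* $\alpha$-approximate *if for every finite $Y\subset\mathbb R_+^d$ and every $\mu$-population $P^0\subseteq Y$, some run with offspring from $Y$ satisfies $\alpha\,\mathrm{HYP}(P^N)\ge\mathrm{maxHYP}_\mu(Y)$. It is* effective *if it is 1-approximate. It is* $c$-competitive *if every run satisfies $c\,\mathrm{HYP}(P^N)\ge\mathrm{maxHYP}_\mu(\mathrm{Obs})$.*

The definition of approximation in [4] also covers infinite $Y$. Our lower bounds hold for it a fortiori, and our upper bounds hold after an arbitrarily small increase of $\alpha$. We use the following known results.

**Theorem II.2** ([4, Thms. V.4, VI.2, VI.3]). *Every locally optimal algorithm is $\mu$-competitive, and it is effective if $\lambda=\mu$. Already for $d=2$, no locally optimal algorithm is $c$-competitive for any $c<\mu$.*

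## III. Technical Basics

### A. Bounding the observed hypervolume

Our upper bounds compare an algorithm with a threshold rule of the kind used in [4, 5].

**Algorithm 1:** Threshold rule $\mathcal T(P,Q)$

```
1 C ← P
2 foreach q ∈ Q, in lexicographic order, do
3     if HYP(C + q) − HYP(C) > 2 HYP(C)/μ then
4         if |C| = μ then delete a point of least contribution from C
5         C ← C + q
6 return C
```

Call an archiving algorithm $\mathcal B$ *eager* if always $\mathrm{HYP}(\mathcal B(P,Q))\ge\mathrm{HYP}(\mathcal T(P,Q))$. Locally optimal algorithms are eager.

**Lemma III.1.** *Let $\mathcal B$ be eager, $P'=\mathcal B(P,Q)$ and $g=\mathrm{HYP}(P')-\mathrm{HYP}(P)$. Then $g\ge0$, and there is $S\subseteq Q$ such that $W=U(P\cup S)$ satisfies*
$$\mathrm{VOL}(W\setminus U(P))\le2g,\qquad \mathrm{VOL}(U(q)\setminus W)\le2\,\mathrm{HYP}(P')/\mu\quad\text{for all }q\in Q.$$

*Proof.* Let $S$ be the set of points that $\mathcal T$ inserts. Suppose the left side in line 3 equals $m$ at an insertion. Line 4 loses at most $\mathrm{HYP}(C)/\mu\le m/2$, and line 5 gains at least $m$. So these values $m$ sum to at most $2g$. By submodularity their sum is at least $\mathrm{VOL}(W\setminus U(P))$. The second bound is trivial for $q\in S$, and otherwise follows from line 3 and $U(C)\subseteq W$. ☐

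For $w>0$ let $R_w=\{u\in\mathbb R_+^d: u_1\cdots u_d\ge w\}$.

**Lemma III.2.** *Every $\mu$-population $P$ satisfies $\mathrm{HYP}(P)\le4^d\big(\mu w+\mathrm{VOL}(U(P)\cap R_w)\big)$.*

*Proof.* The points with $p_1\cdots p_d<4^dw$ dominate a volume of at most $4^d\mu w$. For every other point $p$, round each coordinate down to a power of two, obtaining $\tilde p$. The cell $\prod_i(\tilde p_i/2,\tilde p_i]$ lies in $U(P)\cap R_w$, and distinct rounded points have disjoint cells. All points rounded to $\tilde p$ lie in $U(2\tilde p)$, whose volume is $4^d$ times that of the cell. ☐

The next lemma yields both upper bounds. It charges everything observed to the gains that would have occurred if the accepted offspring had been slightly larger.

**Lemma III.3.** *Let $\mathcal B$ be eager, $0<\varepsilon\le1$ and $\rho=(1+\varepsilon)^{1/d}$. For $t=1,\dots,N$ write $\mathcal B(P^{t-1},Q^t)=K^t\cup A^t$ with $K^t\subseteq P^{t-1}$ and $A^t\subseteq Q^t\setminus P^{t-1}$. Let $P^t$ be either $K^t\cup A^t$ or $K^t\cup\rho A^t$. Put $H=\mathrm{HYP}(P^N)$ and*
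$$G_t=\mathrm{HYP}(K^t\cup\rho A^t)-\mathrm{HYP}(P^{t-1}).$$
*Then*
$$\mathrm{maxHYP}_\mu(P^0\cup Q^1\cup\dots\cup Q^N)\le4^d\,\varepsilon^{-d/(d+1)}\Big(6H+(d+2)\sum_tG_t\Big).$$

*Proof.* The values $\mathrm{HYP}(P^t)$ are non-decreasing. If $H=0$, then nothing was observed, so assume $H>0$. Put $\delta=\varepsilon^{1/(d+1)}$ and $w=3H/(\mu\delta^d)$. Let $g_t\le G_t$ and $W_t$ be given by Lemma III.1 for step $t$. Define
$$E_t=(U(A^t)\cap R_w)\setminus W_t,\qquad F_t=U(K^t\cup\rho A^t)\setminus U(K^t\cup A^t).$$
Then $\mathrm{VOL}(F_t)=G_t-g_t$. We claim that
$$\mathrm{VOL}(E_t)\le\frac{d\delta}{\varepsilon}\,\mathrm{VOL}(F_t).\tag{1}$$

Let $u\in E_t$, say $u\le q\in A^t$. The box with corners $(1-\delta)u$ and $u$ has volume at least $\delta^dw>2H/\mu\ge\mathrm{VOL}(U(q)\setminus W_t)$. It therefore meets $W_t$. Hence $su\in W_t$ whenever $0<s\le1-\delta$.

Now consider a ray $\{sv:s>0\}$ that meets $E_t$, and let $s_1=\sup\{s:sv\in E_t\}$. By the previous paragraph, the ray meets $E_t$ only for $s\in[(1-\delta)s_1,s_1]$. Let $s_2\ge s_1$ be the value at which the ray leaves $U(A^t)$. For $s\in(s_2,\rho s_2]$, the point $sv$ lies in $U(\rho A^t)$, but neither in $U(A^t)$ nor in $W_t\supseteq U(K^t)$. So it lies in $F_t$. Under the radial measure $s^{d-1}\,\mathrm ds$, the first interval has measure at most $\delta s_2^d$ and the second has measure $\varepsilon s_2^d/d$. Integrating over all rays proves (1).

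Let $\Omega$ be the union of $U(P^0)$ and of all sets $W_t$ and $U(K^t\cup\rho A^t)$. What step $t$ adds to $\Omega\cap R_w$ is contained in $(W_t\setminus U(P^{t-1}))\cup E_t\cup F_t$. Since $\delta/\varepsilon=\delta^{-d}$, we get
$$\mathrm{VOL}(\Omega\cap R_w)\le H+(2+d\delta^{-d})\sum_tG_t .$$
By Lemma III.1, any $\mu$ observed points dominate a volume of at most $2H$ outside $\Omega$. Lemma III.2 bounds their hypervolume by
$$4^d\Big(3\delta^{-d}H+3H+(2+d\delta^{-d})\sum_tG_t\Big).$$
The lemma follows because $\delta\le1$. ☐

### B. Niches and sheets

Both lower bounds use the constants
$$a=4^{-d},\quad b=(d+1)^d,\quad r=\frac a{100b},\quad\theta=16br^2,\quad\Delta=\frac\theta{100},\quad h=\frac\Delta b .$$
Note that $a\ge ar\ge6\theta$.

**Definition III.4.** *A* niche *consists of a point $x\ge\mathbf 1$ and a region $W$ dominated by finitely many points, such that*

- *(N1) $W$ contains no $u$ with $u_i>x_i-\frac12$ for all $i$;*
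- *(N2) $W$ contains every positive $u\le x+\frac14\mathbf 1$ that has $u_i\le x_i-d$ for some $i$.*

*In a niche we write $V(S)=\mathrm{VOL}(U(S)\setminus W)$.*

If $p$ is within $1/4$ of $x$, then $U(p)\setminus W$ contains the cube of side $1/4$ with upper corner $p$, and lies in a cube of side $d+1$. Hence $V(p)\ge a$. Moreover, as long as $p$ stays within $1/4$ of $x$,
$$\text{raising one coordinate of }p\text{ by }t\text{ raises }V(p)\text{ by an amount in }[at,bt].\tag{2}$$

The next lemma lets us trade one point for two at a prescribed price.

**Lemma III.5.** *In a niche, let $p$ be within $r$ of $x$, and let $|t-\theta|\le2\Delta$. There is a pair $Z=\{z_1,z_2\}$ within $2r$ of $x$ with $V(Z)=V(p)+t$ such that, for $l=1,2$,*
$$V(Z)-V(z_l)\ge2\theta\qquad\text{and}\qquad V(\{p',z_l\})-V(p')\le\tfrac34\theta .\tag{3}$$
*Here $p'$ is any point with $p'\le p$ or $p'\ge p$, and with $|V(p')-V(p)|\le3\Delta$.*

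*Proof.* Take $z_1=p+s_1e_1-re_2$ and $z_2=p-re_1+s_2e_2$ with $s_1,s_2\in[0,r]$. The part of $U(p)\setminus W$ that $Z$ does not dominate is given by $u_1>p_1-r$ and $u_2>p_2-r$. Its volume $c_0$ is independent of $s_1,s_2$, and $c_0\le br^2=\theta/16$.

By (2) and $ar\ge6\theta$, we can choose $s_l$ so that $z_l$ adds exactly $(t+c_0)/2\le0.55\,\theta$ to $V(p)$. The two added regions are disjoint, so $V(Z)=V(p)+t$. Passing from $p$ to $p'$ increases what $z_l$ adds by at most $3\Delta$. This gives the second inequality.

The part of $U(z_1)\setminus W$ with $u_1>p_1-r$ has volume at least $ar$ and is not dominated by $z_2$. Together with the symmetric statement, this gives the first inequality. ☐

We obtain many niches from the simplex lattice, which was used for $d=3$ in the hardness proof of [3]. For an integer $n\ge4d$, a *sheet* has the set of *sites*
$$X=\{x\in\mathbb Z^d: x\ge\mathbf 1,\ x_1+\dots+x_d=n\},\qquad |X|\le n^{d-1}.$$
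Distinct sites are *neighbors* if $\|x-x'\|_1\le4d^2$. The sheet will drift under the volume-preserving map
$$D=\mathrm{diag}(e^{\zeta},e^{-\zeta},1,\dots,1),\qquad\zeta=\frac h{24bn}.$$

Each site has a counter $k_x\in\mathbb N_0$. To work *in the frame of $x$* means to apply $D^{-k_x}$ to all points. A point *belongs to* $x$ if, in this frame, it is within $2r$ of $x$. For such a point,
$$\text{incrementing }k_x\text{ changes frame coordinates 1 and 2 by at most }2n\zeta=h/(12b).\tag{4}$$

**Lemma III.6.** *Suppose that the counters of neighbors differ by at most one. Fix a site $x$, choose one point belonging to each neighbor of $x$, and let $W_x$ be the region these points dominate. In the frame of $x$:*

1. *$(x,W_x)$ is a niche, and no point belonging to another site exceeds $x-\frac12\mathbf 1$ in all coordinates.*
2. *If $p$ belongs to $x$ and $p'$ belongs to a site $x'\ne x$ that is not a neighbor, then $U(p')$ is disjoint from $U(p)\setminus W_x$.*
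3. *All points belonging to sites of the sheet together dominate a volume of at most $(2n)^d$.*

*Proof.* Let $p'$ belong to $x'\ne x$, and put $\ell=\|x-x'\|_1\in[2,2n]$. The two sites are joined within $X$ by $\ell/2$ steps of the form $e_i-e_j$, so $|k_x-k_{x'}|\le\ell/2$. In the frame of $x$ we thus have
$$\|p'-x'\|_\infty\le2r+n(e^{\zeta\ell/2}-1)\le2r+n\zeta\ell\le2r\ell\le\frac{\ell}{4d}.\tag{5}$$
In particular all coordinates are at most $2n$, which proves the third statement.

For some $i$, the integer $g=x_i-x'_i$ is at least $\ell/(2d)$. By (5), $p'_i\le x_i-g/2\le x_i-\frac12$. This proves (N1) and the second half of the first statement. If $x'$ is not a neighbor, then $g>2d$ and $p'_i<x_i-d$. So the second statement follows from (N2).

For (N2), let $u\le x+\frac14\mathbf 1$ and $0<u_i\le x_i-d$. Then $x'=x+\mathbf 1-de_i$ is a neighbor of $x$ with $\ell<2d$. By (5), its chosen point is within $1/2$ of $x'$, and so it dominates $u$. ☐

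Our instances consist of at most $\mu$ *components*. A component is either a sheet or a *bank site*, which is a niche with $x=\mathbf 1$ and $W=\emptyset$. We place component $j$ by the volume-preserving map $\mathrm{diag}(\Lambda^j,\Lambda^{-j},1,\dots,1)$.

Each construction has a number of rounds that is bounded in advance. Hence all coordinates before placement lie in an interval $[1/C,C]$ that does not depend on $\Lambda$, and the regions of two components overlap in volume at most $C^d/\Lambda$. Let $\widetilde H(S)$ be the sum, over all components, of the hypervolume of the part of $S$ in that component. For any $\eta>0$ we can choose $\Lambda$ so large that
$$\widetilde H(S)-\eta\le\mathrm{HYP}(S)\le\widetilde H(S)\tag{6}$$
for all sets $S$ that occur. For large $\Lambda$, in the frame of any site, every point of another component also has a coordinate below $1/2$. Adding such points to $W$ preserves a niche.

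A sheet that has drifted far leaves a valuable trail. Fix a *central* site $x^\circ$, all of whose coordinates are at least $\lfloor n/d\rfloor$.

**Lemma III.7.** *Suppose that in sheet $j$, for each counter value $0,\dots,k_j$, a point belonging to $x^\circ$ has been observed. Then*
$$\mathrm{maxHYP}_\mu(\mathrm{Obs})\ge\Omega\Big(n^d\min\Big\{\mu,\ \frac1n\sum_jk_j\Big\}\Big)-\eta .$$

*Proof.* In each sheet take the points whose counter value is divisible by $\lceil2/\zeta\rceil$. This gives $\Omega(\sum_jk_j/n)$ points. Within a sheet, their first coordinates grow by factors larger than 2. So the half boxes $\{u\le p:u_1>p_1/2\}$ are disjoint, and each has volume $\Omega(n^d)$. Keep at most $\mu$ of the points and apply (6). ☐

## IV. An Algorithm with Optimal Trade-Off

Let $\mathcal B$ be a $(\mu+\lambda)$-archiving algorithm and let $0<\varepsilon\le1$.

**Algorithm 2:** Handicapped archiving algorithm $\mathcal B_\varepsilon(P,Q)$

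```
1 ρ ← (1 + ε)^(1/d)
2 C ← B(P, Q/ρ)
3 return (C ∩ P) ∪ ρ·(C \ P)
```

**Theorem IV.1.** *If $\mathcal B$ is eager, then $\mathcal B_\varepsilon$ is non-decreasing and $2\cdot4^d(d+8)\,\varepsilon^{-d/(d+1)}$-competitive.*

*Proof.* $\mathcal B$ is non-decreasing, and line 3 only enlarges points. Apply Lemma III.3 to the offspring sets $Q^t/\rho$, with $P^t=K^t\cup\rho A^t$. Then $G_t=\mathrm{HYP}(P^t)-\mathrm{HYP}(P^{t-1})$, so $\sum_tG_t\le H$. Undoing the scaling of the offspring increases $\mathrm{maxHYP}_\mu$ by a factor of at most $\rho^d\le2$. ☐

For every $\lambda$, the handicap costs at most a factor $1+\varepsilon$ in the approximation ratio.

**Theorem IV.2.** *Let $\mathcal B$ be a locally optimal $(\mu+\lambda)$-archiving algorithm. If some non-decreasing $(\mu+\lambda)$-archiving algorithm is $\alpha$-approximate, then $\mathcal B_\varepsilon$ is $(1+\varepsilon)\alpha$-approximate. In particular, it is $(1+\varepsilon)$-approximate for $\lambda=\mu$.*

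*Proof.* Offer $\lambda$-populations from the finite set $Y$ as long as one of them makes $\mathcal B_\varepsilon$ increase the hypervolume. This ends in a population $P$ with
$$\mathrm{maxHYP}_\mu(P\cup Q/\rho)=\mathrm{HYP}(P)\quad\text{for all $\lambda$-populations }Q\subseteq Y.\tag{7}$$
If $Y/\rho\subseteq U(P)$, we are done. Otherwise some point of $Y/\rho$ adds volume to $P$. Then (7) implies that $|P|=\mu$ and that all contributions in $P$ are positive.

Let $\rho'>\rho$. Consider a $\mu$-population $K\cup S\ne P$ with $K\subseteq P$, $S\subseteq Y/\rho'$ and $|S|\le\lambda$. Then $K\ne P$, so $\mathrm{HYP}(K)<\mathrm{HYP}(P)$. If $\mathrm{HYP}(K\cup S)\ge\mathrm{HYP}(P)$, then $S$ adds volume to $K$, and $(\rho'/\rho)S$ adds strictly more. This contradicts (7).

Hence no non-decreasing algorithm can leave $P$ in the objective space $P\cup Y/\rho'$. It follows that $\alpha\,\mathrm{HYP}(P)\ge\mathrm{maxHYP}_\mu(Y)/\rho'^d$. Now let $\rho'\to\rho$. For $\lambda=\mu$, Theorem II.2 allows $\alpha=1$. ☐

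This proves the upper bound of Theorem I.1. Take a locally optimal $(\mu+\mu)$-algorithm $\mathcal B$, and use $\mathcal B$ itself if $\mu\le\varepsilon^{-d/(d+1)}$ and $\mathcal B_\varepsilon$ otherwise. Exact subset selection can be avoided.

**Corollary IV.3.** *For fixed $d$ and $0<\varepsilon\le1$, there is a non-decreasing $(\mu+\mu)$-archiving algorithm that is $(1+\varepsilon)$-approximate, is $O(\varepsilon^{-d/(d+1)})$-competitive, and runs in polynomial time.*

*Proof.* For fixed $d$ and $\varepsilon$, the approximation scheme of Bringmann, Cabello and Emmerich [3] finds in polynomial time a $\mu$-subset of $P\cup Q$ whose hypervolume is within a factor $1+\varepsilon/3$ of the best. Let $\mathcal B$ return the better of this set and $\mathcal T(P,Q)$. Then $\mathcal B$ is eager and runs in polynomial time, and Theorem IV.1 applies to $\mathcal B_{\varepsilon/3}$. Offering an optimal population once gives the approximation ratio $(1+\varepsilon/3)^2\le1+\varepsilon$. ☐

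## V. Lower Bound for the Trade-Off

An approximation guarantee holds from every population. An adversary can therefore invoke it repeatedly, each time with a new objective space $Y$ that contains the current population. We call this *driving* the algorithm in $Y$.

### A. Effective algorithms

**Theorem V.1.** *No effective archiving algorithm is $c$-competitive for any $c<\mu$.*

*Proof.* Fixing all further coordinates to 1, we may assume $d=2$. Given an effective $\mathcal A$, define $\mathcal A'(P,\{q\})$ as follows: offer $q$ to $\mathcal A$, and then drive $\mathcal A$ to an optimum of $Y=P+q$. Then $\mathcal A'$ is a locally optimal $(\mu+1)$-algorithm. Every run of $\mathcal A'$ corresponds to a run of $\mathcal A$ with the same observed set and the same final population. The claim follows from Theorem II.2. ☐

### B. Approximate algorithms

This simulation fails for $\varepsilon>0$, because the algorithm may refuse small improvements and keep points of its own choice.

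**Theorem V.2.** *For $0<\varepsilon\le1$, every $(1+\varepsilon)$-approximate archiving algorithm has competitive ratio $\Omega(\min\{\mu,\varepsilon^{-d/(d+1)}\})$.*

The exponent arises as follows. We use about $\mu/n^d$ sheets, so the hypervolume is $\Theta(\mu)$. To force a step we must grant a gain of order $\varepsilon\mu$, which we can afford about $1/\varepsilon$ times. Each step moves a typical lattice point by a constant distance. A sheet therefore reaches new territory every $\Theta(n)$ steps. The trails contain about $\mu/(\varepsilon n^{d+1})$ disjoint boxes of volume $\Theta(n^d)$, and we choose $n$ so that this number is of order $\mu$.

For a sheet to drift, some of its points must gain volume while others lose it. We achieve this by letting a site take a second slot of the population at one price and return it at another. The bank sites act as trading partners.

*Proof.* Let $\kappa>0$ be a sufficiently small constant depending on $d$, and let $n_0$ be sufficiently large depending on $d$ and $\kappa$. Until the last step, the constants in $O(\cdot)$ do not depend on $\kappa$.

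Let $n$ be the largest integer with $n^{d+1}\le1/\varepsilon$ and $(2n)^d\le\kappa\mu$. If $n<n_0$, the asserted bound is a constant and holds trivially. Otherwise it suffices to prove the bound $\Omega(n^d)$, and we may increase $\varepsilon$ to $n^{-(d+1)}$. Put
$$M=\Big\lfloor\frac{\kappa\mu}{(2n)^d}\Big\rfloor,\quad T=\Big\lfloor\frac\kappa\varepsilon\Big\rfloor,\quad\gamma=\frac\theta5,\quad m=\frac{4\varepsilon\mu}\gamma,\quad\beta=\frac{64\varepsilon\mu}M,\quad\eta=\varepsilon\mu .$$
Since $\varepsilon\mu/M=O(1/(\kappa n))$, we have $m\le M/2$ and $\beta\le\Delta/2$. There are two *prices*, $\theta_-=\theta-\Delta$ and $\theta_+=\theta+\Delta$.

*Step 1: the initial population.* Every site has a *nominal content*, which is a single point or a pair. The union of the nominal contents is denoted by $\bar P$.

There are $M$ sheets. Initially each of their sites $x$ has counter 0 and content $\{x\}$.

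A bank site has three possible contents. They are $p^-=\mathbf 1$, $p^+=\mathbf 1+2\Delta e_1$, and the pair $Z$ given by Lemma III.5 for $p^-$ and $t=\theta_+$. Thus
$$V(Z)=V(p^-)+\theta_+=V(p^+)+\theta_- .\tag{8}$$
We fill the remaining $\mu'=\mu-M|X|\ge\mu/2$ slots with bank sites. Of these, $\lfloor\mu'/4\rfloor$ have content $Z$, another $\lfloor\mu'/4\rfloor$ have content $p^-$, and the rest have content $p^+$. Each of the three classes has at least $\mu/9$ sites. The run starts from $P^0=\bar P$.

*Step 2: jobs.* A sheet site $x$ advances by *jobs*. A job first *splits* the content $p$ into a pair $Z$. It then *merges* $Z$ into a point $p'$ and increments $k_x$. The schedule in Step 3 ensures that all neighbors keep fixed single points during the job, so that $V$ refers to a fixed niche.

The job works on coordinate $i=1$ if $k_x$ is even and on $i=2$ otherwise. If $p_i\le x_i$ in the frame of $x$, the split and the merge have the prices $(\pi_1,\pi_2)=(\theta_+,\theta_-)$. Otherwise they have the prices $(\theta_-,\theta_+)$. Given *bonuses* $\beta_1,\beta_2\in[0,\Delta/2]$, we take $Z$ from Lemma III.5, and we obtain $p'$ from $p$ by changing coordinate $i$, such that
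$$V(Z)=V(p)+\pi_1+\beta_1,\qquad V(p')=V(Z)-\pi_2+\beta_2 .\tag{9}$$

The difference $V(p')-V(p)$ lies in $[2\Delta,3\Delta]$ in the first case and in $[-2\Delta,-\Delta]$ in the second. Hence (3) holds for both $p$ and $p'$. By (2), coordinate $i$ moves in the direction of $x_i$, by a distance in $[h,3\Delta/a]$.

If $|p_i-x_i|\le4\Delta/a$, it follows that $|p'_i-x_i|\le4\Delta/a-h$. By (4), the two increments before the next job on coordinate $i$ add at most $h$. So single points always stay within $4\Delta/a\le r$ of their sites, and all points used belong to their sites.

*Step 3: the schedule.* Color each site by its residue vector modulo $4d^2+1$, and number the colors $0,\dots,\chi-1$. Neighbors get different colors. The *clock* of $x$ is $\tau_x=\chi k_x+\mathrm{color}(x)$. A site is *ready* if its clock is smaller than the clocks of all its neighbors. Only ready sites work on jobs.

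No two ready sites are neighbors, and a site stays ready until its job is finished. Finishing a job preserves the invariant $|\tau_x-\tau_{x'}|<\chi$ for neighbors. So the counters of neighbors differ by at most one, and Lemma III.6 applies throughout.

A site has at most $\nu=(8d^2+1)^d$ neighbors. Give it the weight $\omega_x=(4\nu)^{-\tau_x}$ if its nominal content is a single point, and half of that if it is a pair. Every split and every merge at least halves the weight of the site.

Let $\Phi_j$ be the total weight of sheet $j$, and call $\omega_x/\Phi_j$ the *share* of its site $x$. A site that is not ready has a neighbor whose weight is at least $2\nu$ times its own. Each site is such a neighbor for at most $\nu$ others. Hence the ready sites of a sheet have total share at least $1/2$.

*Step 4: rounds.* A site is either *closed* or *open*. A closed site has one *option*, its nominal content. An open site has two options, a single point and a pair satisfying (3), one of which is its nominal content. A site is *regular* in a set $S$ if the points of $S$ at this site form exactly one of its options.

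Initially all sites are closed. Sites that are open at the start of a round are called *stale*. We play $T$ rounds and maintain two invariants at the start of each:

- (I1) At most $m$ sites are stale, and $\big||\bar P|-\mu\big|\le4m$.
- (I2) Each of the three classes of bank sites has at least $\mu/10$ members.

A round consists of the following operations.

1. By (I1), at least $M/2$ sheets have no stale site. Their ready sites have total share at least $M/4$. Choose $\pi\in\{\theta_-,\theta_+\}$ such that those among them whose next split or merge has price $\pi$ have total share at least $M/8$. Call these sites *invited*.
2. Open every invited site for its next split or merge according to (9). Its bonus $\beta_x$ is $\beta$ times its share.
3. If $\pi=\theta_+$, open every closed bank site with content $p^-$ or $Z$, with these two options. If $\pi=\theta_-$, do the same with $p^+$ and $Z$.
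4. Let $Y$ be the union of all options. Drive the algorithm in $Y$ to a population $P$ with $(1+\varepsilon)\mathrm{HYP}(P)\ge\mathrm{maxHYP}_\mu(Y)$.
5. Close every open site that is regular in $P$, and make its option in $P$ the nominal content. If this completes a job, increment the counter. All other sites keep their options and nominal contents.

By the last operation, $P$ is contained in the set $Y$ of the next round. So the rounds together form one run of the algorithm.

*Step 5: what a round forces.* For $S\subseteq Y$ put $L(S)=\widetilde H(S)-\pi|S|$, and let $L^*$ be the maximum of $L$.

Suppose $S$ contains the points of all sheet sites that are not ready. By Lemma III.6(2), $L(S)$ is then a constant plus the sum of $V(S_x)-\pi|S_x|$ over all ready sites and all bank sites, where $S_x$ is the part of $S$ at site $x$. By (9), the new option of an invited site is better than the old one by $\beta_x$. By (8), the two options of a newly opened bank site are equally good.

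Any $S\subseteq Y$ can be made regular everywhere in two passes.

- First add points until every closed site has its nominal content, and every open site that lacks its single point has its whole pair. By Lemma III.6, (3) and submodularity, each addition raises $\widetilde H$ by at least $2\theta$. So it raises $L$ by at least $2\theta-\theta_+\ge\gamma$.
- Now the sum formula applies. At every open site that has its single point, delete the points of the pair. By (3) and submodularity, each deletion raises $L$ by at least $\theta_--\frac34\theta\ge\gamma$.

Regular sites are not touched, and every irregular site is changed at least once. Consequently $L^*$ is attained by taking a best option at every site. Moreover,
$$L^*-L(P)\ge\gamma\cdot\#\{\text{sites irregular in }P\}+\sum_x\beta_x,\tag{10}$$
where the sum is over the invited sites that are regular in $P$ with their old option.

Next, $L^*$ is attained by a set of exactly $\mu$ points. Start from $\bar P$, and switch all sheet sites and all stale sites to a best option. The size is now within $M|X|+5m=O(\kappa\mu)$ of $\mu$. By (I1) and (I2), at least $\mu/10-m$ newly opened bank sites hold a single point, and at least as many hold a pair. Switching some of them corrects the size and does not change $L$.

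By (6), therefore, $\mathrm{maxHYP}_\mu(Y)\ge L^*+\pi\mu-\varepsilon\mu$. A bank site has volume at most 2, and the sheets together have volume at most $\kappa\mu$. So $\mathrm{HYP}(Y)\le3\mu$, and $\widetilde H(P)\ge\mathrm{maxHYP}_\mu(Y)-3\varepsilon\mu$. We conclude that
$$\big(L^*-L(P)\big)+\pi\big(\mu-|P|\big)\le4\varepsilon\mu .\tag{11}$$

*Step 6: the invariants.* By (10) and (11), at most $m$ sites are irregular in $P$, and $\mu-|P|\le m$. The new $\bar P$ differs from $P$ only at irregular sites, by at most three points each. This restores (I1).

At the price of the round, the update of $\bar P$ changes $L(\bar P)$ by at most $\beta M$ at invited sites, by $O(m)$ at stale sites, and by nothing elsewhere. It changes $|\bar P|$ by at most $8m$. So $\widetilde H(\bar P)$ changes by $O(\varepsilon\mu)$ per round, and it has changed by $O(\kappa\mu)$ since the start.

The sheets always account for $O(\kappa\mu)$ points and $O(\kappa\mu)$ volume. Hence the number of nominal bank points and their volume have both changed by $O(\kappa\mu)$. Suppose $B_Z$ of the $B$ bank sites have content $Z$ and $B_+$ have content $p^+$. These two quantities are then
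$$B+B_Z\qquad\text{and}\qquad B+\theta_+B_Z+2\Delta B_+ .$$
So $B_Z$ and $B_+$, and with them the size of the third class, have changed by $O(\kappa\mu)$. For small $\kappa$ this restores (I2).

*Step 7: progress.* Since $\beta_x\le\gamma$, inequalities (10) and (11) show that the invited sites that do not advance have total bonus at most $4\varepsilon\mu$. Their total share is thus at most $M/16$. So sites of total share at least $M/16$ advance, and each of them loses at least half of its weight. No weight ever grows. Hence $\sum_j\ln\Phi_j$ falls by at least $M/32$ in every round.

Initially $\Phi_j\le n^d$. If the central site of sheet $j$ ends with counter $k_j$, then at the end $\Phi_j\ge(4\nu)^{-\chi(k_j+1)}$. Therefore
$$\chi\ln(4\nu)\sum_j(k_j+1)\ge M\Big(\frac T{32}-d\ln n\Big).$$
This gives $\sum_jk_j=\Omega(MT)=\Omega(\mu n)$. By Lemma III.7, $\mathrm{maxHYP}_\mu(\mathrm{Obs})=\Omega(\mu n^d)$. The final population has hypervolume at most $3\mu$, so the competitive ratio is $\Omega(n^d)$. ☐

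This completes the proof of Theorem I.1.

The proof uses only that the algorithm can be driven. It therefore extends to randomized algorithms without further memory, against an adversary who sees the population. It is enough that, for every finite $Y$ and every starting population, some offspring sequence reaches a $(1+\varepsilon)$-approximation with positive probability. There are finitely many populations in $Y$, so repeated attempts succeed almost surely.

Some restriction on memory is necessary. With a generation counter and $\lambda=\mu$, one could be locally optimal in the first generation only, and so satisfy the definition of effectiveness in a trivial way.

## VI. Smoothed Competitiveness

**Definition VI.1.** *Let $0<\sigma\le1/2$. A* $\sigma$-smoothed generator *chooses $P^0$. In each generation, knowing the whole past, it either stops or chooses up to $\lambda$ points. Each chosen point $\bar q$ is replaced by the offspring*
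$$q=(\bar q_1e^{\sigma\xi_1},\dots,\bar q_de^{\sigma\xi_d}),$$
*where all $\xi_i$ are independent with density $e^{-|t|}/2$. The generator must stop within some finite number of generations that it fixes in advance. The* smoothed competitive ratio *of an algorithm is the least $c$ such that, for all generators, the final population $P$ satisfies $c\,\mathbb E[\mathrm{HYP}(P)]\ge\mathbb E[\mathrm{maxHYP}_\mu(\mathrm{Obs})]$.*

### A. Noise acts as a handicap

We combine Lemma III.3 with a shift of the noise, a device familiar from Kalai and Vempala [8].

**Theorem VI.2.** *Every locally optimal $(\mu+\lambda)$-archiving algorithm has smoothed competitive ratio at most $4^d(3d+12)(\lambda/\sigma)^{d/(d+1)}$.*

*Proof.* Apply Lemma III.3 with $\varepsilon=\sigma/\lambda$ and $P^t=K^t\cup A^t$. Condition on everything before the noise of generation $t$, and let
$$g(Q)=\mathrm{maxHYP}_\mu(P^{t-1}\cup Q)-\mathrm{HYP}(P^{t-1})\ge0 .$$
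The actual gain is $g(Q^t)$, and $G_t\le g(\rho Q^t)$.

Scaling by $\rho$ shifts each of at most $\lambda d$ noise variables by $(\ln\rho)/\sigma$. This changes their joint density by a factor of at most $\exp(\lambda\ln(1+\varepsilon)/\sigma)\le e$. Hence $\mathbb E[G_t]\le e\,\mathbb E[g(Q^t)]$. Summing over $t$ gives $\mathbb E[\sum_tG_t]\le e\,\mathbb E[H]$. Now take expectations in Lemma III.3. ☐

Together with Theorem II.2, this is the upper bound of Theorem I.2. The proof works for every noise density whose logarithm is 1-Lipschitz.

### B. A matching lower bound

**Theorem VI.3.** *If $\mu\le\exp(\sigma^{-1/2})$, then every greedy $(\mu+1)$-archiving algorithm has smoothed competitive ratio $\Omega(\min\{\mu,\sigma^{-d/(d+1)}\})$.*

The greedy rule cannot refuse an improvement, so no schedule is needed. On the other hand, it exchanges only one point at a time. We therefore pass a single spare slot from site to site.

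*Proof.* Let $\kappa$ be small and $n_0$ large, as before. Let $n$ be the largest integer with $\sigma n^{d+1}\le1$ and $(2n)^d\le\kappa\mu$. We may assume $n\ge n_0$, so that $\sigma$ is as small as we wish, and we prove the bound $\Omega(n^d)$. Here $o(1)$ denotes quantities that tend to zero with $\sigma$, uniformly in $\mu$. We take $\eta=\sigma$ in (6).

Call a draw *tame* if $\|\xi\|_\infty\le\sigma^{-3/5}$. Since $\sigma n\le\sigma^{2/3}$, a tame draw moves a point by $o(1)$ in the frame of its site. We first describe the generator assuming that all draws are tame.

*The population.* There are $M=\lfloor\kappa\mu/(2n)^d\rfloor$ sheets and $\mu-1-M|X|\ge\mu/2$ bank sites. Every site holds one point, initially its center $x$. One site holds a further point, the *spare*. Its companion at that site exceeds it by at least $r/2$ in one coordinate. We maintain that the contribution $\pi$ of the spare satisfies
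$$|\pi-\theta|\le3h\le\Delta .\tag{12}$$
The companion contributes at least $ar/2\ge3\theta$, and every other point contributes at least $a$. Initially the spare is $\mathbf 1+se_1-re_2$ at a bank site, with $s$ chosen so that $\pi=\theta$.

*A move.* Consider a site $x$ with point $p$, in a component that does not contain the spare. Let $W$ be the region dominated by all points except $p$ and the spare. This gives a niche. Let $\{i,j\}=\{1,2\}$, and let $y$ be a target value with $|y-p_i|\le h$. The coordinates $p_l$ with $l\ge3$ will always equal $x_l+o(1)$. A move consists of two exchanges.

For the first exchange, let $\bar q=p+se_i-re_j$, where $s$ is chosen so that $V(\{p,\bar q\})-V(p)=\pi$. By (2), $2h<\pi/b\le s\le r/2$. Exchanging the spare for $\bar q$ would leave the hypervolume unchanged.

When the perturbed point $q$ is added, it and the spare contribute $\pi+o(1)$ each, and all other points contribute at least $2\theta$. So the algorithm deletes either $q$ or the spare. If all $\xi_l$ are positive, the exchange is a strict improvement and the spare is deleted. We offer $\bar q$ until the exchange takes place.

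For the second exchange, define $\bar p$ by $\bar p_i=y$, $\bar p_j=p_j+t$, and $\bar p_l=x_l$ for $l\ge3$. We choose $t$ so that $V(\{\bar p,q\})=V(\{p,q\})$. Both $y$ and $p_i$ are below $q_i$. Hence, up to $o(1)$, the change in coordinate $i$ matters only in the strip $q_j<u_j\le p_j$, where it alters the volume by at most $br|y-p_i|$. The volume grows with $t$ at rate at least $a$ for $|t|\le r/2$. Since $br/a=1/100$, a suitable $t$ exists with
$$|t|\le|y-p_i|/100+o(1).\tag{13}$$

When the perturbed point $p'$ is added, $p$ and $p'$ contribute at most $2bh=2\Delta$ each. All other points, including $q$, contribute at least $\theta/2$. So the algorithm deletes either $p$ or $p'$, and it deletes $p$ if all $\xi_l$ are positive. We offer $\bar p$ until $p$ is deleted.

Now $q$ is the spare, with companion $p'$. Its contribution is
$$\pi'=\pi-\big(V(p')-V(p)\big)+o(1).\tag{14}$$

*The sequence of moves.* We make $T=n^{d+1}$ sweeps. In a sweep, every sheet site makes one move and then increments its counter. So all counters differ by at most one. A sheet move has target $y=x_i$, and $i$ alternates between 1 and 2 from sweep to sweep.

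Between two moves on the same coordinate, that coordinate is affected by two increments and one change $t$. By (4), (13) and induction, the point of a sheet site therefore stays within $h/(5b)$ of the site. So all points used belong to their sites. By (2) and (14), a sheet move changes $\pi$ by at most $h/4$.

Every sheet move is followed by a bank move. Call $v=p_1p_2$ the *balance* of a bank site with point $p$. Before its move, we rescale the first two coordinates of its frame, preserving volume, so that $(p_1,p_2)=(v,1)$. We take $i=1$. If $\pi\ge\theta$, we use a site of least balance and $y=v+h$. Otherwise we use a site of greatest balance and $y=v-h$.

Suppose all balances are within $1/8$ of 1, and their average is within $1/16$ of 1. By (13) and (14), the chosen balance moves in the intended direction, and $\pi$ moves in the opposite one, each by an amount in $[h/2,2h]$. So all balances remain within $1/8$ of 1. Also $|\pi-\theta|\le5h/2$ after the bank move, which preserves (12) through the next sheet move.

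It remains to control the average balance. The hypervolume never decreases, and it differs from the sum of the balances by at most $(\kappa+o(1))\mu$. So the average stays within $1/16$ of 1 as long as the hypervolume has grown by at most $\mu/100$.

*Success probability.* The plan has $J=4M|X|T\le4\kappa\mu n^d$ exchanges. The generator aborts in three cases: after $N=8\cdot2^dJ=O(\mu^2)$ generations, after a draw that is not tame, or once the hypervolume has grown by more than $\mu/100$.

- Each attempt succeeds with probability at least $2^{-d}$. By Markov's inequality, the first case has probability at most $1/8$.
- The second case has probability at most $Nd\exp(-\sigma^{-3/5})=o(1)$, by the assumption on $\mu$.
- Without noise, every planned exchange is neutral. By (2), a tame draw therefore increases the hypervolume by $O(\sigma n\|\xi\|_1)$. The expected total increase from tame draws is $O(N\sigma n)=O(\kappa\mu)$, with a constant independent of $\kappa$. For small $\kappa$, it exceeds $\mu/100$ with probability at most $1/8$.

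So all sweeps are completed with probability at least $1/2$. Since $MT=\Omega(\mu n)$, Lemma III.7 gives $\mathbb E[\mathrm{maxHYP}_\mu(\mathrm{Obs})]=\Omega(\mu n^d)$.

The final hypervolume is $O(\mu)$, apart from the volume of at most one offspring that is not tame. That volume is at most $(2n)^de^{\sigma\|\xi\|_1}\le\mu e^{\|\xi\|_1/2}$. Its share of the expectation is therefore $O(N\mu\exp(-\sigma^{-3/5}/2))=o(1)$. Hence the expected final hypervolume is $O(\mu)$, and the ratio is $\Omega(n^d)$. ☐

## VII. Conclusion

For deterministic archiving algorithms that see only the population and the offspring, convergence under good offspring and safety under bad offspring are in conflict. With a fixed number $d\ge2$ of objectives, the ability to get within $1+\varepsilon$ of the optimum costs a competitive ratio of $\Theta(\min\{\mu,\varepsilon^{-d/(d+1)}\})$. A small handicap on the offspring achieves the bound $O(\varepsilon^{-d/(d+1)})$, and it can be added to locally optimal selection at almost no computational cost. Multiplicative Laplace noise has the same effect on the unmodified greedy rule. In particular, the factor $\mu$ in its worst case needs offspring that are placed with relative precision of order $\mu^{-1-1/d}$.

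Our bounds are tight only up to factors that depend on $d$, and the constants in the lower bounds are very small. It remains open how the trade-off behaves when $d$ grows. We also leave open the smoothed ratio under Gaussian noise, and whether the restriction on $\mu$ in Theorem VI.3 can be removed.
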